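# A Short Proof that First-Choice Maximality Meets Ex-ante and Ex-post Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

For indivisible items and strict ordinal preferences, Guo, Sikdar, Xia, Cao and Wang showed that the *generalized eager Boston mechanism* is first-choice maximal, Pareto-efficient and envy-free up to one item ex-post, and sd-weakly envy-free ex-ante. We give a short, self-contained proof of this theorem for all numbers of agents and items. Ex-ante fairness follows by turning one agent into a clone of another and examining a single item. The ex-post properties are read directly off the mechanism. The same ex-post arguments prove their companion theorem on the *generalized probabilistic Boston mechanism*. We also remove the neutrality assumption from their impossibility result for two agents and four items.

## 1 Introduction

Why can a mechanism grant as many first choices as possible and still be fair, both before and after its lotteries are drawn? When $n$ agents rank $m$ indivisible items, two natural efficiency goals are *first-choice maximality* (FCM) [Dur et al., 2018] and *Pareto-efficiency* (PE). Fairness can be asked of the realized assignment, as in *envy-freeness up to one item* (EF1) [Budish, 2011]. It can also be asked of the probabilities, as in *sd-weak-envy-freeness* (sd-WEF) [Bogomolnaia and Moulin, 2001].

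The main theorem of Guo et al. [2023b] states that their generalized eager Boston mechanism (GEBM) has all four properties. A companion theorem treats the generalized probabilistic Boston mechanism (GPBM), which has *sd-efficiency* (sd-E) in place of sd-WEF. Both proofs analyze each round as a matching problem and then combine the rounds. This suggests a question: *can the guarantees be seen directly from a whole execution?*

**Our contributions.** We prove both theorems at full strength in this way. Table 1 compares the ingredients.

- For GEBM (Theorem 1), we use no outside result. To compare agents $j$ and $k$, we give $k$ the preference of $j$, which changes the expected assignment from $P$ to $P'$. Either $P=P'$, or $P(j)$ and $P(k)$ first differ, in $j$'s order, at an item $o$ with
$$P(j,o)\ \ge\ P'(j,o)\ =\ P'(k,o)\ >\ P(k,o).$$
- For GPBM (Theorem 2), we use only the Birkhoff–von Neumann theorem, which is already needed to define the mechanism's lottery.

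| Property | Guo et al. [2023b] | This paper |
|---|---|---|
| sd-WEF | Decomposition by rounds, a comparison within each round, a claim on lexicographic sums | One clone and one item |
| PE, sd-E | Acyclicity characterizations, efficiency of each round, induction on rounds | The earliest item on which two assignments differ |
| FCM, EF1 | The matching axioms FERI and FHR, and lemmas comparing consecutive rounds | Agents take only their best available item |

*Table 1: Ingredients of the proofs. FERI is favoring-eagerness-for-remaining-items, and FHR is favoring-higher-ranks.*

**Related work and Discussions.** The mechanisms and both theorems are due to Guo et al. [2023b]. Like them, we reach sd-WEF through lexicographic envy-freeness, which Hosseini et al. [2015] studied for random serial dictatorship. The comparison within a round in Guo et al. [2023b] covers steps at which both agents apply. Steps at which only one of them applies also matter (Remark 1), and our proof includes them.

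The closest earlier argument is that of Guo et al. [2023a, Theorem 1] for $m=n$. It shows that if $k$'s random allocation dominates $j$'s, then $k$ always applies as $j$ would, and it compares probabilities of executions item by item. The clone replaces this accounting and handles any number of rounds at once.

Our tools have familiar origins. Deriving no-envy from equal treatment at a modified profile is in the spirit of Fleurbaey and Maniquet [1997]. Following two executions until they diverge, and ordering items by when they run out, are standard devices; see Bogomolnaia and Moulin [2001] and, for the latter, Guo et al. [2023a, Proposition 2]. The EF1 argument is the usual one for round robin [Caragiannis et al., 2019], also used by Freeman et al. [2020], Aziz [2020] and Guo et al. [2023b].

## 2 Preliminaries

Let $N$ be a set of $n$ agents and $M$ a set of $m$ items. A *profile* $R=(\succ_j)_{j\in N}$ gives each agent a strict linear order on $M$. We write $top(j,S)$ for agent $j$'s best item in $S\subseteq M$.

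**Allocations, Assignments, and Mechanisms.** A *random assignment* is a nonnegative $n\times m$ matrix $P$ whose column sums are at most one. It is *complete* if they all equal one. Row $P(j)$ is the *random allocation* of $j$. An *assignment* $A$ is a random assignment with entries in $\{0,1\}$, and we identify $A(j)$ with a set of items. A *mechanism* $f$ draws an assignment for each profile $R$, and $f(R)$ denotes its expectation.

### 2.1 Desirable Properties

**Definition 1.** Let $p$ and $q$ be random allocations. We write $p\succeq_j^{sd}q$ if $\sum_{o'\succeq_j o}p(o')\ge\sum_{o'\succeq_j o}q(o')$ for all $o\in M$. We write $p\succ_j^{lexi}q$ if $p\ne q$ and $p(o)>q(o)$ at the $\succ_j$-best item $o$ where they differ.

Summing down to that item shows that

$$p\succ_j^{lexi}q\quad\text{rules out}\quad q\succeq_j^{sd}p.\tag{1}$$

An assignment $A$ satisfies:

- **PE** if no assignment $B\ne A$ has $B(j)\succ_j^{lexi}A(j)$ or $B(j)=A(j)$ for every $j$;
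- **EF1** if for all $j,k$ there is an item $o$ with $A(j)\succeq_j^{sd}A(k)\setminus\{o\}$;
- **FCM** if no assignment gives more agents their first choice.

A random assignment $P$ has one of these properties *ex-post* if it is a convex combination of assignments with that property. It satisfies:

- **sd-E** if no random assignment $Q\neq P$ has $Q(j)\succeq_j^{sd}P(j)$ for every $j$;
- **sd-WEF** if $P(k)\succeq_j^{sd}P(j)$ implies $P(k)=P(j)$.

A mechanism has a property if its output has it at every profile. It is *sd-weakly strategyproof* (**sd-WSP**) if no agent can misreport and obtain a different random allocation that sd-dominates her truthful one.

One observation gives both PE and sd-E.

**Lemma 1.** *Let $X$ be a complete random assignment, and let $t:M\to\mathbb N$ satisfy*

$$X(j,o)>0\ \text{ and }\ o'\succ_j o\quad\Longrightarrow\quad t(o')<t(o).\tag{2}$$

*Then $X$ satisfies sd-E, and it satisfies PE if it is an assignment.*

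*Proof.* Let $Y\ne X$ be a random assignment. Among the items whose columns differ, choose $o$ with $t(o)$ least. Since $X$ is complete, some $j$ has $X(j,o)>Y(j,o)\ge0$. By (2), the columns of all items that $j$ prefers to $o$ agree. Hence $X(j)\succ_j^{lexi}Y(j)$, which gives PE and, by (1), sd-E. ∎

## 3 Generalized Eager Boston Mechanism

GEBM works in *rounds*, in each of which every agent receives one item while items last. A round consists of *steps* of simultaneous applications.

> **Algorithm 1: GEBM** [Guo et al., 2023b]
>
> Initially the set of *available* items is $S=M$. While $S\neq\emptyset$, start a round with all agents *waiting*, and repeat the following step until nobody is waiting or $S=\emptyset$.
>
> - Every waiting agent $j$ applies for $top(j,S)$.
> - Every item with applicants goes to one of them, chosen uniformly and independently. These items leave $S$, and their winners stop waiting.

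**Example 1.** Let agent 1 rank $a\succ b\succ c$, and let agents 2 and 3 rank $a\succ c\succ b$. All three first apply for $a$. The table shows the chances of agents 1 and 2 of receiving $b$, both at this profile and when agent 2 is a clone of agent 1.

| Winner of $a$ | Real profile | Cloned profile |
|---|---|---|
| 1 | $(0,\ 1/2)$ | $(0,\ 1)$ |
| 2 | $(1,\ 0)$ | $(1,\ 0)$ |
| 3 | $(1,\ 0)$ | $(1/2,\ 1/2)$ |
| Average | $(2/3,\ 1/6)$ | $(1/2,\ 1/2)$ |

On item $b$, cloning never helps agent 1, sometimes helps agent 2 and never hurts her, and ends in a tie. So agent 1 was ahead to begin with. The proof below follows this pattern. □

**Theorem 1** [Guo et al., 2023b]. *For all $n$, $m$ and strict preferences, GEBM satisfies ex-post PE, ex-post EF1, ex-post FCM and sd-WEF.*

*Proof.* Fix a profile. Let $A$ be any realized assignment, and let $P$ be the expected one.

**PE:** Let $t(o)$ be the step at which $o$ is allocated, counting steps across all rounds. An agent wins $o$ only after every item she prefers is gone, so Lemma 1 applies to $A$.

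**EF1:** Write $A^h(j)$ for the item that $j$ wins in round $h$. If $k$ wins an item in round $h+1$, that item was available throughout round $h$. So $j$ won an item in round $h$, and $A^h(j)\succ_j A^{h+1}(k)$. Thus the items of $A(k)$ other than its first are matched to distinct items of $A(j)$ that $j$ prefers.

**FCM:** The first step gives every item that is somebody's first choice to an agent who ranks it first. No assignment grants more first choices than there are such items.

**sd-WEF:** Fix agents $j\ne k$. Let $P'$ be the expected assignment when $k$ is a *clone* of $j$, that is, when $\succ_k$ is replaced by $\succ_j$. By symmetry, $P'(j)=P'(k)$.

Run GEBM on the real and cloned profiles with the same lottery outcomes, until a step at which $k$ applies for different items in the two runs. From then on, let the runs proceed independently. At that step the clone applies for $x=top(j,S)$, and we say that the runs *split at $x$*. Every item that $j$ prefers to $x$ has by then gone to the same agent in both runs.

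If the runs never split, then $P=P'$ and so $P(j)=P(k)$. Otherwise, let $o$ be $j$'s best item among those at which they split with positive probability. Every $o'\succ_j o$ always has the same owner in both runs, so

$$P(j,o')=P'(j,o')=P'(k,o')=P(k,o').\tag{3}$$

Item $o$ also has the same owner in both runs, unless they split at $o$. Condition on any history leading to a split at $o$, and let $s$ be the number of agents other than $k$ who apply for $o$ at that step.

- If $s\ge1$, then $o$ is allocated at once. The real lottery is among these $s$ agents, and the cloned lottery is among them and $k$.
- If $s=0$, the clone gets $o$ for sure. The real $k$ does not: with positive probability she wins the other item she applied for, and if she applies again, a new round has begun, so $o$ is gone or $j$ applies for it too.

In both cases, cloning does not raise $j$'s chance of $o$, and it strictly raises $k$'s. Averaging over histories gives

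$$P(j,o)\ \ge\ P'(j,o)\ =\ P'(k,o)\ >\ P(k,o).$$

With (3), this says $P(j)\succ_j^{lexi}P(k)$, and (1) finishes the proof. ∎

**Remark 1.** The original proof infers that if $j$ and $k$ apply for different items at some step, then $k$ has probability zero of getting $j$'s item in that round. This holds only conditionally on the history up to that step. In Example 1, agents 1 and 2 apply for $b$ and $c$ after agent 3 wins $a$, yet $P(2,b)=1/6$. That share comes from a history in which agent 2 is waiting and agent 1 is not. The two cases above make no assumption on whether $j$ is waiting.

## 4 Generalized Probabilistic Boston Mechanism

GPBM treats each item as one divisible unit. Its agents also take only their best available item, so the arguments for PE, EF1 and FCM carry over.

> **Algorithm 2: GPBM** [Guo et al., 2023b]
>
> While some supply remains, start a round $h$, give every agent capacity one, and perform steps $r=1,\dots,m$.
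>
> - In step $r$, every agent consumes the item she ranks $r$-th in $M$. All consume at the same rate, and each stops when her capacity or that item's supply is used up.
>
> Let $P^h(j,o)$ be the amount of $o$ that $j$ consumes in round $h$. Return $P=\sum_hP^h$.

An agent with spare capacity stops only for lack of supply. Therefore:

$$\text{if an agent has capacity left after step } r, \text{ her top } r \text{ items are exhausted.}\tag{4}$$

Taking $r=m$ shows that every agent consumes a full unit in every round but the last. So there are $L=\lceil m/n\rceil$ rounds.

The mechanism draws an assignment by the method of Aziz [2020]. Form the matrix with a row $P^h(j)$ for each pair $(j,h)$. Add $nL-m$ dummy columns, and spread the unused capacity of each row $(j,L)$ evenly over them. The result is doubly stochastic. By the Birkhoff–von Neumann theorem [Birkhoff, 1946], every doubly stochastic matrix is a convex combination of permutation matrices.

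Draw a permutation matrix from any such combination, and give $j$ the item $A^h(j)$ in row $(j,h)$ for each $h$, discarding dummies. The resulting assignment $A$ is complete and has expectation $P$. Only $A^L(j)$ can be a dummy, and each real item $A^h(j)$ is one that $j$ consumed in round $h$.

**Theorem 2** [Guo et al., 2023b]. *For all $n$, $m$ and strict preferences, GPBM satisfies ex-post FCM, ex-post EF1, ex-post PE and sd-E.*

*Proof.* By (4), an agent consumes an item only if all items she prefers were exhausted at earlier steps.

**FCM:** An item that is somebody's first choice is exhausted in the very first step, by agents who rank it first. So $A$ gives it to one of them.

**EF1:** A real item $A^{h+1}(k)$ still had supply when $j$ consumed $A^h(j)$ in round $h$. The two items are distinct, so $A^h(j)\succ_jA^{h+1}(k)$. Conclude as in Theorem 1.

**sd-E and PE:** Let $t(o)$ be the step, counted across all rounds, at which $o$ is exhausted. Then (2) holds for $P$. It also holds for $A$, since $A(j,o)>0$ implies $P(j,o)>0$. Apply Lemma 1 to both. ∎

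## 5 An Impossibility Result

Guo et al. [2023b, Proposition 1] show that the three ex-post guarantees exclude sd-WSP for *neutral* mechanisms, those that treat item names symmetrically. Their instance gives the conclusion without neutrality, because either agent can serve as the manipulator.

**Proposition 1.** *With two agents and four items, no sd-WSP mechanism draws only assignments that simultaneously satisfy FCM, PE and EF1.*

*Proof.* Suppose $f$ draws only such assignments. PE forces all four items to be allocated, and EF1 then gives each agent two. Consider the profile

$$a\succ_1b\succ_1c\succ_1d,\qquad a\succ_2b\succ_2d\succ_2c.$$

By EF1, each agent gets exactly one of $a$ and $b$. By PE, agent 1 then gets $c$ and agent 2 gets $d$. Some agent gets $a$ with positive probability. Suppose it is agent 2; for agent 1, interchange the agents and the items $c,d$ in what follows.

Let agent 2's true preference be $d\succ a\succ b\succ c$. If she reports it, FCM gives $a$ to agent 1 and $d$ to her, so she gets $\{d,b\}$ or $\{d,c\}$. If she reports $\succ_2$, she gets $\{d,a\}$ with positive probability and $\{d,b\}$ otherwise. This is a strict sd-improvement, so $f$ is not sd-WSP. ∎

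## 6 Conclusion and Future Work

The guarantees of GEBM and GPBM need no axiomatic analysis of individual rounds. Efficiency and ex-post fairness follow from the order in which items are taken, and the ex-ante fairness of GEBM follows from one comparison with a clone. That comparison does not rely on strategyproofness, which GEBM lacks by Proposition 1. It would be interesting to know whether it also gives ex-ante fairness for mechanisms that respect quotas or matroid constraints.
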